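# Time, Samples and Accuracy in Cumulant Tensor Inference: The Optimal Tradeoff and an Exact Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the best spectral-norm error for the order-$d$ cumulant tensor of a sub-Gaussian vector in $\mathbb R^p$ depends on running time. For every $d\ge3$ and $1\le\ell\le p$, we give an estimator that uses $n$ observations, runs in time $p^{O(\ell)}$, and has error $\sqrt{p^{d/2}/(n\ell^{d/2-1})}$ up to logarithms. It also gives a test of $\mathcal K_d=0$ at that separation. We then reduce detection to estimation with polynomial overhead, without evaluating any tensor spectral norm. Under a model-specific low-degree conjecture, these results identify the optimal error exponent for every polynomial sample size and every running time $\exp(p^\gamma)$. For $n=p^\alpha$ with $d/2<\alpha<d-1$, the tradeoff has a plateau. As long as $\gamma<(2\alpha-d)/(d-2)$, the optimal risk is $(1+o(1))(2p)^{d/2}/n$ for odd $d$, and half of this for even $d$. Detection is polynomially harder than estimation exactly on this plateau.

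## 1 Introduction

Cumulant tensors of order $d\ge3$ measure how far a distribution is from Gaussian. An estimate in spectral norm controls the skewness, kurtosis or higher cumulant of all one-dimensional projections at once.

Tang, Han and Zhang [1] showed that the minimax rate over sub-Gaussian laws is $\sqrt{p/n}\wedge1$. Their optimal estimator takes time $\exp(O(p))$. The sample cumulant takes polynomial time, but has error of order $p^{d/2}/n$ when $n\ll p^{d-1}$. They conjectured that polynomial time allows nothing better. They also explained why the usual proof is unavailable: the loss is NP-hard to evaluate, and an estimator can be accurate at a scale where efficient tests fail.

These two estimators lie at the ends of a range of running times, which suggests a broader question: *what accuracy can be obtained from a given sample size and a given amount of computation?*

**Overview of contributions.** Put
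$$
\theta_\ell=\sqrt{\frac{p^{d/2}}{n\,\ell^{d/2-1}}},\qquad 
c_d=\begin{cases}1,&d\text{ odd},\\ 1/2,&d\text{ even}.\end{cases}
$$

**(i) An estimator for every running time.** Error $\theta_\ell$ is attainable up to logarithms in time $p^{O(\ell)}$, for every sub-Gaussian law and both parities of $d$ (Theorem 1). This result is unconditional. The accompanying test does not need the lower-order cumulants to be known.

**(ii) A reduction from detection to estimation.** An estimator whose error is much smaller than both $p^{d/2}/n$ and a signal strength $\kappa$ yields a test at strength $\kappa$, with polynomially many calls (Theorem 3). A refinement preserves the leading constant.

**(iii) The phase diagram.** Let $n=p^\alpha$ with $1<\alpha<d-1$. Allow time $p^{O(\ell)}$ with $\ell=p^\gamma$, and set $\gamma_*=(2\alpha-d)/(d-2)$. Under Conjecture 1 below, Theorem 4 gives:

| Regime | Optimal estimation risk | Detection boundary |
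|---|---|---|
| $\gamma<-\gamma_*$ | bounded away from $0$ | bounded away from $0$ |
| $\gamma<\gamma_*$ | $(c_d+o(1))(2p)^{d/2}/n$ | $\theta_\ell\,p^{o(1)}$ |
| $\gamma\ge\lvert\gamma_*\rvert$ | $\theta_\ell\,p^{o(1)}$ | $\theta_\ell\,p^{o(1)}$ |

For example, take $d=4$ and $n=p^{5/2}$. The optimal risk is $(2+o(1))p^{-1/2}$ in polynomial time, and it is the same in time $\exp(p^{0.49})$. For $\gamma\ge1/2$ it is $p^{-1/4-\gamma/2+o(1)}$.

The case $\gamma=0$ derives Conjectures 2 and 3 of [1], for $n=p^\alpha$, from hardness of detection.

Section 2 fixes notation, Section 3 gives the upper bounds, and Section 4 gives the lower bounds. Proofs are in Appendix A, and the published tools they use are in Appendix B.

### 1.1 Related Work

**Moment tensors.** The error of the sample moment tensor is studied in [3, 4, 5]. Our proof of Theorem 2 follows the separation of large and small projections in [4]. Truncating each projection gives the minimax rate [1, 6], with no subexponential algorithm attached. In [2], reverse detection–estimation gaps are used to prove hardness of norm approximation.

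**Subexponential spectral methods.** Tradeoffs of the shape $\theta_\ell$ are known for tensors with independent entries [7, 8, 9, 10]. We borrow the symmetric tensor power and the Cauchy–Schwarz step for odd orders from these works. The bosonic formulation is from [10], and our normalization of matrices resembles the reweighting in [11]. In our setting the entries are dependent and the law is unknown. Also, the raw noise tensor has norm $p^{d/2}/n$, so no certificate for it can give $\theta_\ell$ beyond the plateau. To handle all sub-Gaussian laws we use the certifiability theorem of [12], together with its idea of passing to Gaussian data through Talagrand's comparison.

**Reductions.** Nagda and Raghavendra [13] bound the advantage of efficient planted clique tests by removing the low-degree part of an algorithm and damping the rest with noise. We adapt that idea to tensor-valued estimators. Extracting a linear part from several noise levels goes back to Pisier [14]. Our last step correlates the output with one input, as in tracing attacks [15].

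## 2 Preliminaries and Notation

**Notation.** Fix $d\ge3$, and let $p$ be large. As in [1], $\mathcal F_p$ is the class of laws on $\mathbb R^p$ with $\mathbb E\exp(\langle X,v\rangle^2/4)\le2$ for all unit $v$. The moment and cumulant tensors are $\mathcal M_k$ and $\mathcal K_d$.

We identify a symmetric tensor with the form $\mathcal T(u)=\langle\mathcal T,u^{\otimes k}\rangle$. By Banach's theorem, its spectral norm is $\|\mathcal T\|=\sup_{|u|=1}|\mathcal T(u)|$. The *risk* of an estimator is $\sup_{\mathcal F_p}\mathbb E\|\widehat{\mathcal K}-\mathcal K_d\|$.

Constants $c,C$ do not depend on $p,n,\ell$. We write $a\lesssim b$ for $a\le C(\log p)^Cb$. The $\varepsilon_i$ are independent uniform signs.

A *$\gamma$-algorithm* is a randomized algorithm with running time $\exp(O(p^\gamma\log p))$, so $\gamma=0$ means polynomial time. Real arithmetic and Gaussian sampling have unit cost.

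**Sums of squares.** Polynomials are regarded as functions of $u\in\mathbb S^{p-1}$. We write $f\preceq g$, *in degree $m$*, if $g-f$ is a sum of squares of polynomials of degree at most $m$. For matrices, $\preceq$ is the semidefinite order. Let $\|f\|_{[m]}$ be the least $c$ such that $-c\preceq f\preceq c$ in degree $m$. This is a norm, and
$$
\sup|f|\le\|f\|_{[m]},\qquad \|fg\|_{[m+m']}\le\|f\|_{[m]}\|g\|_{[m']}.\tag{1}
$$
The second inequality follows from $2(ab\pm fg)=(a+f)(b\pm g)+(a-f)(b\mp g)$. Tensors of order at most $m$ satisfy $\|\mathcal T\|_{[m]}\le\|\mathcal T\|_F$.

The norm is given by a semidefinite program of size $p^{O(m)}$. In an orthonormal basis of polynomials, the trace of a Gram matrix equals the mean of the polynomial it represents. The program is therefore bounded, and it can be solved to inverse-polynomial accuracy in time $p^{O(m)}$.

## 3 Upper Bounds

### 3.1 An Estimator for Every Running Time

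Replacing $\ell$ by $\max(\ell,10d)$ affects only constants, so assume $10d\le\ell\le p$. Set
$$
L=\lceil\log p\rceil,\qquad \Lambda=pL^2,\qquad m=C_0\ell,
$$
where $C_0=C_0(d)$ is large. Replace every observation with $|X_i|^2>\Lambda/(16L)$ by zero. Put $\phi_1(t)=t$. For $2\le k\le d$ and $h=\lfloor k/2\rfloor$, put
$$
\phi_k(t)=t^k\,\mathbb P\{\mathrm{Bin}(\ell-h,t^2/\Lambda)\le L-h\}.
$$
This polynomial has degree $O(\ell)$. It suppresses projections larger than about $\sqrt{p/\ell}$.

By Lemma 2 there is $C_1$ with $\|\mathcal M_k\|_{[m]}\le C_1$ on $\mathcal F_p$ for all $k\le d$. Minimizing over symmetric tensors of order $k$, define
$$
\widehat{\mathcal M}_k^{(\ell)}\in\operatorname*{argmin}_{\|\mathcal T\|_{[m]}\le C_1}\Big\|\mathcal T(u)-\frac1n\sum_{i=1}^n\phi_k(\langle X_i,u\rangle)\Big\|_{[m]}.\tag{2}
$$
Let $\widehat{\mathcal K}^{(\ell)}$ be the result of substituting these tensors into the moment–cumulant formula.

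**Theorem 1 (Time–accuracy tradeoff).** *Suppose $n\le p^d$ and $\theta_\ell\le1$. Then $\widehat{\mathcal K}^{(\ell)}$ is computable in time $p^{O(\ell)}$, and uniformly over $\mathcal F_p$,*
$$
\mathbb E\|\widehat{\mathcal K}^{(\ell)}-\mathcal K_d\|\le\mathbb E\|\widehat{\mathcal K}^{(\ell)}-\mathcal K_d\|_{[dm]}\lesssim\theta_\ell .
$$
*Consider testing $\mathcal K_d=0$ against $\|\mathcal K_d\|\ge\rho$ over $\mathcal F_p$. The test that rejects when $\|\widehat{\mathcal K}^{(\ell)}\|_{[dm]}>\rho/2$ runs in time $p^{O(\ell)}$ and has total error probability $\lesssim\theta_\ell/\rho$.*

At $\ell=p$ we recover the minimax rate $\sqrt{p/n}$, up to logarithms.

### 3.2 The Sample Cumulant Tensor

For even $d$, the main error of the sample cumulant is one-sided, so a deterministic shift halves it. Let $\widehat{\mathcal K}^{\rm sh}$ be the sample cumulant for odd $d$. For even $d$, let it be the sample cumulant minus the form $\frac{(2p)^{d/2}}{2n}|u|^d$.

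**Theorem 2 (Leading constant).** *If $n=\lceil p^\alpha\rceil$ with $d/2<\alpha<d-1$, then the risk of $\widehat{\mathcal K}^{\rm sh}$ is at most $(c_d+o(1))(2p)^{d/2}/n$.*

## 4 Computational Limits

### 4.1 The Detection Problem

For each $k\ge1$, fix a real variable $W_k$ with three properties:

- its density relative to $N(0,1)$ is bounded;
- its moments of order below $k$ are Gaussian;
- $\mathbb E\,\mathrm{He}_k(W_k)>0$, where $\mathrm{He}_k$ is the monic Hermite polynomial.

For $k\ge3$ we use the variable constructed in [1].

Let $Q=N(0,I_p)$ and $0<\lambda\le1/2$. For a unit vector $u$, let $P_u$ be the law of $\sqrt\lambda\,W_ku+(I-\lambda uu^\top)^{1/2}G$, with $G\sim Q$ independent of $W_k$. The problem $\mathrm{NG}(k,\lambda,N)$ is to distinguish $Q^{\otimes N}$ from $\mathbb E_uP_u^{\otimes N}$, where $u$ is uniform on $\{\pm p^{-1/2}\}^p$. This is the testing problem of [1].

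Call it *$\gamma$-hard* if the total error probability of every $\gamma$-test has positive lower limit as $p\to\infty$. Let $\mathcal L$ be the likelihood ratio, and let $\mathcal L_{\le D}$ be its projection in $L^2(Q^{\otimes N})$ onto polynomials of degree at most $D$.

**Lemma 1 (Low-degree bound).** *If $k\ge3$, $D\le p$ and $N\lambda^k=o(p^{k/2}D^{1-k/2})$, then $\|\mathcal L_{\le D}\|=O(1)$. If $k\le2$ and $N\lambda^k=o(p^{k/2})$, then $\|\mathcal L\|=O(1)$, so the problem is $\gamma$-hard for every $\gamma$.*

**Conjecture 1 (Model-specific low-degree conjecture).** *Let $k\ge3$, $N\le p^{O(1)}$ and $0\le\gamma<\gamma'<1$. If $\|\mathcal L_{\le p^{\gamma'}}\|=O(1)$, then $\mathrm{NG}(k,\lambda,N)$ is $\gamma$-hard.*

For $\gamma=0$ this follows from Conjecture 1 of [1], read along subsequences. For $\gamma>0$ it is the usual correspondence between degree and running time [16, 17], asserted only for this model. Statistical query lower bounds for such models appear in [18].

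### 4.2 A Reduction from Detection to Estimation

**Theorem 3 (Reduction).** *Let $n=\lceil p^\alpha\rceil$ with $1<\alpha<d-1$. Fix $\eta>0$ and put $N=n\lceil p^\eta\rceil$. Let $\Delta$ be the risk of any $\gamma$-estimator based on $n$ observations.*

1. *If $\mathrm{NG}(d,\lambda,N)$ is $\gamma$-hard, then $\Delta\ge c\min\{\lambda^{d/2},p^{d/2}/n\}$ for some $c>0$ and all large $p$.*
2. *Suppose that for each $1\le k\le d$, some $\mathrm{NG}(k,\lambda_k,N)$ with $\lambda_k^{k/2}\gg p^{k/2}/n$ is $\gamma$-hard. Then $\Delta\ge(c_d-o(1))(2p)^{d/2}/n$.*

The proof averages the estimator over inputs in which a fraction $s$ of the observations come from the data and the rest are fresh Gaussians. Under the null, this average is nearly a polynomial of bounded degree in $s$. That property can be checked in Frobenius norm, so hardness of detection forces it to persist under the alternative. The estimator must then be locally unbiased. As a result, each observation $X_i$ leaves an error of order $|X_i|^d/n$ in its own direction.

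### 4.3 The Phase Diagram

**Theorem 4 (Optimal tradeoff).** *Assume Conjecture 1. Let $n=\lceil p^\alpha\rceil$ with $1<\alpha<d-1$. Let $0\le\gamma<1$, $\ell=\lceil p^\gamma\rceil$ and $\gamma_*=(2\alpha-d)/(d-2)$.*

*(a) If $\gamma<-\gamma_*$, the risk of every $\gamma$-estimator is bounded away from zero.*

*(b) If $\gamma<\gamma_*$, every $\gamma$-estimator has risk at least $(c_d-o(1))(2p)^{d/2}/n$. The polynomial-time estimator $\widehat{\mathcal K}^{\rm sh}$ attains this.*

*(c) If $\gamma\ge|\gamma_*|$, every $\gamma$-estimator has risk at least $\theta_\ell\,p^{-o(1)}$. The estimator $\widehat{\mathcal K}^{(\ell)}$ has risk $\lesssim\theta_\ell$.*

*(d) Fix $\delta>0$, and consider testing $\mathcal K_d=0$ against $\|\mathcal K_d\|\ge\rho$ over $\mathcal F_p$. No $\gamma$-test has vanishing error at $\rho=c\min\{1,\theta_\ell p^{-\delta}\}$. If $\gamma\ge-\gamma_*$, some $\gamma$-test has vanishing error at $\rho=\theta_\ell p^{\delta}$.*

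The remaining sample sizes are covered by [1]. Consistent estimation is impossible for $\alpha\le1$, and the sample cumulant has the minimax rate for $\alpha\ge d-1$.

## 5 Discussion

At every running time, the optimal estimation error is, up to factors $p^{o(1)}$, the smallest of three quantities: one, the error of the sample cumulant, and the detection boundary. The reverse gap of [1] is therefore fully accounted for by the sample cumulant. Any estimator that improves its rate must spend enough time to solve the detection problem at that scale.

Theorems 1–3 are unconditional, while the lower bounds in Theorem 4 rest on Conjecture 1. We do not determine the logarithmic factors in Theorem 1. Nor do we settle the window $n=p^{d/2+o(1)}$, which the conjectures of [1] also include.

## References

[1] R. Tang, Y. Han, A. R. Zhang. Statistical and computational limits for cumulant tensor inference. arXiv:2603.26029.

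[2] R. Tang, Y. Han, A. R. Zhang. From reverse detection–estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966.

[3] O. Guédon, M. Rudelson. $L_p$-moments of random vectors via majorizing measures. *Adv. Math.*, 2007.

[4] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*, 2010.

[5] O. Al-Ghattas, J. Chen, D. Sanz-Alonso. Sharp concentration of simple random tensors. 2025.

[6] S. Mendelson. Approximating $L_p$ unit balls via random sampling. *Adv. Math.*, 2021.

[7] P. Raghavendra, S. Rao, T. Schramm. Strongly refuting random CSPs below the spectral threshold. STOC 2017.

[8] V. Bhattiprolu, V. Guruswami, E. Lee. Sum-of-squares certificates for maxima of random tensors on the sphere. RANDOM 2017.

[9] A. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. FOCS 2019.

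[10] M. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum*, 2020.

[11] J.-T. Hsieh, P. Kothari, S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. SODA 2023.

[12] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. STOC 2025; arXiv:2410.21194.

[13] A. Nagda, P. Raghavendra. On optimal distinguishers for planted clique. arXiv:2505.01990.

[14] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge, 1989.

[15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[16] S. Hopkins. *Statistical Inference and the Sum of Squares Method.* PhD thesis, Cornell, 2018.

[17] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.

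[18] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[20] R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.

[21] A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.*, 2001.

## A Proofs

### A.1 Proof of Theorem 1

Write $\|\cdot\|_{\rm s}=\|\cdot\|_{[m]}$ and $R=\Lambda/\ell\ge L^2$. With one exception, noted in Step 5, each certificate below has degree $O_d(\ell)$ independently of $m$. We choose $m$ larger than all these degrees. All matrices have order $p^{O(\ell)}$.

A net argument gives $\mathbb P(|X|>z)\le2\cdot5^pe^{-z^2/16}$. Hence the initial truncation changes each moment tensor by at most $e^{-p}$ in Frobenius norm. The truncated law is still in $\mathcal F_p$, so we may assume $|X|^2\le\Lambda/(16L)$.

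It suffices to prove, for $k\le d$, that
$$
\mathbb E\Big\|\frac1n\sum_i\phi_k(\langle X_i,u\rangle)-\mathcal M_k(u)\Big\|_{\rm s}\lesssim\theta_\ell.\tag{3}
$$
Indeed, $\mathcal M_k$ is feasible in (2), so $\|\widehat{\mathcal M}_k^{(\ell)}-\mathcal M_k\|_{\rm s}$ is at most twice the norm in (3). Telescoping the products in the moment–cumulant formula and using (1) then bounds the cumulant error. The claim about the test follows from Markov's inequality.

For $k=1$, the left side of (3) is at most $C\sqrt{p/n}\le C\theta_\ell$. From now on let $k=2h+e$ with $h\ge1$ and $e\in\{0,1\}$. Put $\nu=nR^{-h}$. The assumption $\theta_\ell\le1$ gives
$$
\ell R^{e/2}\lesssim\nu.\tag{4}
$$

**Step 1: Binomial polynomials and the bias.** For an observation $x$, put $t=\langle x,u\rangle$, $\omega=t/\sqrt\Lambda$, $E_1=xx^\top/\Lambda$ and $E_0=I-E_1$. For a function $F$ on the nonnegative integers, define
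$$
A_j[F]=\sum_{b\in\{0,1\}^j}F(b_1+\dots+b_j)\,E_{b_1}\otimes\cdots\otimes E_{b_j},
$$
$$
\mathsf B_j[F]=\langle u^{\otimes j},A_j[F]u^{\otimes j}\rangle=\mathbb EF(\mathrm{Bin}(j,\omega^2)).
$$
Both maps are monotone for $\preceq$, and $A_j[1]=I$. Moreover,
$$
\mathsf B_j[F]^2\preceq\mathsf B_j[F^2],\qquad 
\tbinom jr\omega^{2r}\mathsf B_{j-r}[F]=\mathsf B_j\big[\tbinom{\cdot}{r}F(\cdot-r)\big].\tag{5}
$$
In the first relation, the difference is $\frac12\sum_{a,b}(F(a)-F(b))^2\mathsf B_j[1_{\{a\}}]\mathsf B_j[1_{\{b\}}]$. The second is a binomial identity. Since $1_{\ge a}\le\binom\cdot a$, it implies, for $j\le\ell$,
$$
0\preceq\mathsf B_j[1_{\ge a}]\preceq\mathsf B_j\big[\tbinom\cdot a\big]\preceq\frac{t^{2a}}{a!\,R^a}.\tag{6}
$$

We have $t^k-\phi_k(t)=t^k\mathsf B_{\ell-h}[1_{\ge a}]$ with $a=L-h+1$. This vanishes if $a>\ell$. Otherwise use $\pm t^k\preceq t^{2h}+t^{2h+2}$, (6) and Lemma 2 to get
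$$
\|\mathbb E(t^k-\phi_k(t))\|_{\rm s}\le\frac{2(C(a+d))^{a+d}}{a!\,R^a}\lesssim(C'/L^2)^a\le p^{-d}\le\theta_\ell.
$$

Let $f=\binom\cdot h1_{\le L}$ and $y=u^{\otimes\ell}$. With $x=X_i$, set $A_i=A_\ell[f]$ and $\psi_i=y^\top A_iy$. Then $0\preceq A_i\preceq L^hI$. By (5), $\phi_k(t_i)=\Lambda^h\binom\ell h^{-1}t_i^e\psi_i$, and the scalar factor is at most $CR^h$. By symmetrization, (3) follows from
$$
\mathbb E\Big\|\sum_i\varepsilon_it_i^e\psi_i\Big\|_{\rm s}\lesssim\sqrt{\ell R^{e/2}\nu},\tag{7}
$$
because $R^hn^{-1}\sqrt{\ell R^{e/2}\nu}=\sqrt{\ell R^{k/2}/n}\lesssim\theta_\ell$.

**Step 2: A good event.** Apply Lemma 4(b) to the matrices $A_j[1_{\ge a}]$ and $A_i\otimes A_i$. Evaluate at tensor powers of $u$, and use (6) and Lemma 2. With probability at least $1-p^{-4d}$, for all $0\le a\le d$ and $j\le\ell$,
$$
\sum_i\mathsf B_j[1_{\ge a}](X_i)\preceq C(nR^{-a}+\ell L),\qquad
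\sum_i\psi_i^2\preceq C(nR^{-2h}+\ell L^{2h+1}).\tag{8}
$$
By the sub-Gaussian tail bound, we may also require that $g_{ij}=\langle X_i,X_j\rangle$ satisfies $|g_{ij}|\le CL\sqrt p$ for all $i\ne j$. Call the resulting event $\mathcal G$. On $\mathcal G$, (4) gives $\sum_i\psi_i\preceq\nu'$ for a deterministic $\nu'\lesssim\nu$.

The norm in (7), and the norms of $|V|^2$ and $\langle V,V'\rangle$ below, never exceed $p^{3d}$. So the complement of $\mathcal G$ contributes negligibly to their expectations.

**Step 3: Rademacher sums, and even $k$.** Say that a family of polynomials $(\varphi_i)$ has *size* $w$ if there are symmetric matrices $B_i$ and a polynomial vector $z$ of degree $O(\ell)$ with
$$
|z|^2=1,\qquad\varphi_i=z^\top B_iz,\qquad\sum_i|B_iz|^2\preceq w.
$$
Put $S=I+\sum_iB_i^2/w$, $\tilde B_i=S^{-1/2}B_iS^{-1/2}$ and $\tilde z=S^{1/2}z$. Then
$$
\varphi_i=\tilde z^\top\tilde B_i\tilde z,\qquad\sum_i\tilde B_i^2\preceq wI,\qquad|\tilde z|^2\preceq2.\tag{9}
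$$
We claim that
$$
\mathbb E_\varepsilon\Big\|\sum_i\varepsilon_i\varphi_i\Big\|_{\rm s}\lesssim\sqrt{\ell w},\qquad
\mathbb E_\varepsilon\Big\|\sum_{i\ne j}\varepsilon_i\varepsilon_jc_{ij}\varphi_i\varphi_j\Big\|_{\rm s}\lesssim\ell w\max_{i\ne j}|c_{ij}|.\tag{10}
$$
The first bound is Lemma 4(a). For the second, decoupling (Lemma 5) leaves the matrix $\sum_i\varepsilon_i\tilde B_i\otimes H_i$, where $H_i=\sum_{j\ne i}\varepsilon'_jc_{ij}\tilde B_j$. Given $\varepsilon'$, its variance parameter is at most $w\max_i\|H_i\|^2$. Lemma 4(a) and a union bound give $\mathbb E\max_i\|H_i\|\lesssim\sqrt{\ell w}\max|c_{ij}|$. A second use of Lemma 4(a) proves (10).

Let $\nabla$ be the forward difference. For $0\le r\le\ell$ define
$$
\varphi_{r,i}=\omega_i^r\,\mathsf B_{\ell-r}[\nabla^rf](X_i),
$$
so that $\varphi_{0,i}=\psi_i$. The function $\nabla^rf$ is supported in $[h-r,L]$ and bounded by $2^rL^h$. We claim that on $\mathcal G$, for $r\le5d$,
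$$
(\varphi_{r,i})_{i\le n}\ \text{ has size }\ \lesssim\ell^{-r}R^{\lceil r/2\rceil}\nu.\tag{11}
$$

To see this, extend $X_i/\sqrt\Lambda$ to a unit vector $\bar x\in\mathbb R^{p+1}$, and extend $u$ by a zero. On $\bigoplus_{j\le\ell}\mathrm{Sym}^j(\mathbb R^{p+1})$, define the annihilation operator by $\mathsf a\,v^{\otimes j}=\sqrt j\,\langle\bar x,v\rangle v^{\otimes(j-1)}$. The operator $\mathsf N=\mathsf a^\top\mathsf a$ is the sum, over tensor factors, of the projections onto $\bar x$. Hence $\langle u^{\otimes j},F(\mathsf N)u^{\otimes j}\rangle=\mathsf B_j[F]$. Also, $\mathsf a$ maps the eigenspace $\mathsf N=q$ into the eigenspace $\mathsf N=q-1$, with norm $\sqrt q$.

Put $b=\lfloor r/2\rfloor$, $c=\lceil r/2\rceil$ and $B=(\mathsf a^\top)^b(\nabla^rf)(\mathsf N)\,\mathsf a^c$. Then
$$
\langle u^{\otimes(\ell-c)},Bu^{\otimes(\ell-b)}\rangle=K_r\varphi_{r,i},
$$
where $K_r\ge(\ell/2)^{r/2}$ does not depend on $i$. The support of $\nabla^rf$ gives $\|B\|\lesssim1$. It also shows that both $B^\top B$ and $BB^\top$ are at most $\|B\|^21\{\mathsf N\ge h-c\}$. Take
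$$
z=\frac1{\sqrt2}\big(u^{\otimes(\ell-c)},u^{\otimes(\ell-b)}\big),\qquad B_i=\frac1{K_r}\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.
$$
By (8), the size is $\lesssim\ell^{-r}(nR^{-(h-c)_+}+\ell)$. Together with (4), this proves (11).

The case $r=0$ of (11), with (10), proves (7) for even $k$.

**Step 4: Odd $k$; the size of a random vector field.** Let $V=\sum_i\varepsilon_i\psi_iX_i$ and $\Phi=\mathbb E\big\||V|^2\big\|_{\rm s}$. The sum in (7) is $\langle u,V\rangle$, and $\pm2\langle u,V\rangle\preceq s+|V|^2/s$ for every $s>0$. So it suffices to prove
$$
\Phi\lesssim\sqrt{p\ell}\,\nu.\tag{12}
$$

The coordinates of $V$ are $V_a=y^\top Z_ay$, with $Z_a=\sum_i\varepsilon_iX_{ia}A_i$. Thus $(V_a)_{a\le p}$ has size $w=\big\|\sum_a|Z_ay|^2\big\|_{\rm s}$. We first show that
$$
\mathbb E[w1_{\mathcal G}]\lesssim\Phi+p\nu.\tag{13}
$$

Let $\Pi=I-uu^\top$ and $\xi_i=\Pi X_i/\sqrt\Lambda$. For $x=X_i$,
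$$
E_1u=\omega_i^2u+\omega_i\xi_i,\qquad E_0u=(1-\omega_i^2)u-\omega_i\xi_i.
$$
Expanding the tensor products gives
$$
A_iy=\sum_{J\subseteq[\ell]}\varphi_{|J|,i}\ \xi_i^{\otimes J}\otimes u^{\otimes J^c}.
$$
Terms with different $J$ are orthogonal, even for different $i$. Deleting the projections $\Pi$ increases a squared norm by a sum of squares. Therefore
$$
0\preceq\sum_a|Z_ay|^2\preceq|V|^2+\sum_{r=1}^\ell\binom\ell r\sum_{i,j}\varepsilon_i\varepsilon_j\,g_{ij}\Big(\frac{g_{ij}}\Lambda\Big)^r\varphi_{r,i}\varphi_{r,j}.\tag{14}
$$
By (5) and the bound $4^r\binom{L+r}r\le(8L)^r$,
$$
\tbinom\ell r\varphi_{r,i}^2\preceq L^{2h}(8L)^r\,\mathsf B_\ell[1_{\ge h}](X_i).\tag{15}
$$
On $\mathcal G$, we bound the sum in (14) in three parts.

- **Terms with $i=j$.** Since $g_{ii}/\Lambda\le1/(16L)$, (15) gives a geometric series in $r$. By (8), these terms have total norm $\lesssim p\nu$.
- **Terms with $i\ne j$ and $r>5d$.** Use (15) and $\pm2\varphi\varphi'\preceq\varphi^2+\varphi'^2$. The total norm is $\lesssim n^2\sqrt p\sum_{r>5d}(C/\sqrt p)^r\le1$.
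- **Terms with $i\ne j$ and a fixed $1\le r\le5d$.** By (10) and (11), the expected norm is
$$
\lesssim\ell\,p^{(1-r)/2}R^{\lceil r/2\rceil}\nu\le\ell R\,(R/p)^{(r-1)/2}\nu\lesssim p\nu.
$$

This proves (13).

**Step 5: Odd $k$; conclusion.** The diagonal part of $|V|^2$ is $\sum_i|X_i|^2\psi_i^2$. By (8) and (4), its expected norm is $\lesssim p\nu R^{-h}+p\ell\lesssim\sqrt{p\ell}\,\nu$. Let $V'$ be an independent copy of $V$, with size $w'$. Lemma 5 gives
$$
\Phi\lesssim\sqrt{p\ell}\,\nu+\mathbb E\|\langle V,V'\rangle\|_{\rm s}.\tag{16}
$$

Condition on the copy. By (9), we can write $V'_a=\sqrt{w'}\,\tilde z^\top Y_a\tilde z$, where the $Y_a$ are symmetric, $\sum_aY_a^2\preceq I$ and $|\tilde z|^2\preceq2$. Put $Y(x)=\sum_ax_aY_a$.

Next let $S=I+\sum_iA_i/\nu'$, $\tilde A_i=S^{-1/2}A_iS^{-1/2}$ and $\tilde y=S^{1/2}y$. Then
$$
0\preceq\tilde A_i\preceq L^hI,\qquad\sum_i\tilde A_i\preceq\nu'I,\tag{17}
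$$
and $|\tilde y|^2\preceq2$ on $\mathcal G$. Put $\chi=\|\sum_i\varepsilon_i\tilde A_i\otimes Y(X_i)\|$. On $\mathcal G$,
$$
\pm\langle V,V'\rangle\preceq\sqrt{w'}\chi\,|\tilde y|^2|\tilde z|^2\preceq2\sqrt{w'}\chi\,|\tilde z|^2\preceq4\sqrt{w'}\chi.\tag{18}
$$
Here the certificate of $|\tilde z|^2\preceq2$ has degree $m$. It is multiplied only by a scalar, so (18) also holds in degree $m$.

The matrices $\tilde A_i$ depend on the observations. To remove this dependence, define
$$
\mathcal N(x_1,\dots,x_n)=\sup\Big\|\sum_iB_i\otimes Y(x_i)^2\Big\|^{1/2},
$$
where the supremum is over all families $(B_i)$ satisfying (17). Lemma 4(a) gives $\mathbb E_\varepsilon\chi^2\lesssim\ell\,\mathcal N(X_1,\dots,X_n)^2$.

The function $\mathcal N$ is a supremum of operator norms of the block columns $(B_i^{1/2}\otimes Y(x_i))_i$, so it is a seminorm. It is unchanged when any $x_i$ changes sign. The vector $(\varepsilon_iX_i)_i$ is centered and $C$-sub-Gaussian. Lemma 3 therefore gives
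$$
\mathbb E\,\mathcal N(X_1,\dots,X_n)^2\le C\,\mathbb E\,\mathcal N(G_1,\dots,G_n)^2
$$
for independent standard Gaussian vectors $G_i$.

For Gaussian input, $\mathbb EY(G)^{2j}\preceq(2j-1)!!\,I$; compare [21]. Indeed, each Wick pairing contributes a product of $2j$ contractions. One member of a pair applies the block column $(Y_a)_a$, which creates an index. The other applies the block row, which sums over that index.

It follows that $\mathbb Ee^{Y(G)^2/4}\preceq\sqrt2I$. So the matrices $D_i=(Y(G_i)^2-4\log n)_+$ satisfy $\mathbb Ee^{D_i/4}\preceq(1+\sqrt2/n)I$. Lemma 4 then gives $\mathbb E\|\sum_iD_i\|\lesssim\ell$. By (17) and (4),
$$
\mathbb E\,\mathcal N(G_1,\dots,G_n)^2\le4\nu'\log n+L^h\,\mathbb E\Big\|\sum_iD_i\Big\|\lesssim\nu.
$$

Thus $\mathbb E\chi\lesssim\sqrt{\ell\nu}$, uniformly in the copy. Combining (13), (16) and (18) gives
$$
\Phi\lesssim\sqrt{p\ell}\,\nu+\sqrt{\ell\nu(\Phi+p\nu)}.
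$$
Since $\Phi$ is finite and $\ell\le p$, this implies (12). ∎

### A.2 Proof of Theorem 2

The inequality $ab\le a^2+b^2/4$ gives $\mathbb Ee^{\langle v,X\rangle}\le2e^{|v|^2}$ for all $v$. Let $s=\lfloor p/\log^4p\rfloor$ and $\delta=1/\log p$. For an $s$-sparse unit vector $w\in\mathbb R^n$, put $Y=\sum_iw_iX_i$. With $G\sim Q$ independent and $0<z<1/2$,
$$
\mathbb Ee^{z|Y|^2/2}=\mathbb Ee^{\sqrt z\langle G,Y\rangle}\le2^s(1-2z)^{-p/2}.
$$
Hence $\mathbb P(|Y|^2>2(1+\delta)p)\le2^se^{-\delta^2p/8}$. Take a union bound over $\delta$-nets on all supports, which have at most $(3n/\delta)^s$ points in total. With probability at least $1-e^{-cp/\log^2p}$, the projections $t_i=\langle X_i,u\rangle$ satisfy
$$
\sum_{i\in S}t_i^2\le(2+o(1))p\qquad\text{for all }|S|\le s\text{ and }|u|=1.\tag{19}
$$

Let $[t]$ denote $t$ clipped to $[-\tau,\tau]$, where $\tau=2\log^2p$. Since $s\tau^2\sim4p$, (19) shows that fewer than $s$ projections are clipped. Therefore
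$$
\Big|\sum_i(t_i^k-[t_i]^k)\Big|\le((2+o(1))p)^{\max(k,2)/2}.
$$
This sum is nonnegative when $k$ is even.

By Hoeffding's inequality on a $1/n$-net, with probability at least $1-e^{-p}$,
$$
\sup_u\Big|n^{-1}\sum_i[t_i]^k-\mathcal M_k(u)\Big|\lesssim\sqrt{p/n}
$$
whenever (19) holds. Here the clipping bias is at most $Ce^{-\tau^2/8}$. As $\alpha<d-1$, the right side, with its logarithms, is $o(p^{d/2}/n)$.

So the sample moments of order below $d$ have error $o(p^{d/2}/n)=o(1)$. Up to $o(p^{d/2}/n)$, the error of the sample cumulant at every $u$ is at most $(2p)^{d/2}/n$ in absolute value, and is nonnegative for even $d$. This proves the bound on the good event. The error has second moment $O(p^d)$, so the complementary event is negligible by Cauchy–Schwarz. ∎

### A.3 Proof of Lemma 1

Let $q_W$ be the density of $W_k$ relative to $N(0,1)$. Let $\Gamma\ge2$ bound these densities for all orders under consideration. Then $dP_u/dQ(x)=q(\langle x,u\rangle)$, where, with $Z\sim N(0,1)$,
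$$
q(t)=\mathbb E\,q_W(\sqrt\lambda\,t+\sqrt{1-\lambda}\,Z)\le\Gamma.\tag{20}
$$
Let $a_j$ be the normalized Hermite coefficients of $q_W$. Those of $q$ are $\lambda^{j/2}a_j$, and $\sum_ja_j^2\le\Gamma$. Put $F(z)=(1+\sum_{j\ge k}\lambda^ja_j^2z^j)^N$. For independent $u,u'$, the Hermite expansion gives
$$
\|\mathcal L_{\le D}\|^2=\sum_{j\le D}\mathbb E\langle u,u'\rangle^j\cdot[z^j]F.
$$
We have $0\le\mathbb E\langle u,u'\rangle^j\le(j/p)^{j/2}$. Also $[z^j]F\le z^{-j}\exp(\Gamma N\lambda^kz^k)$ for $0<z\le2$. For $k\ge3$, take $z=2\sqrt{j/p}$. The hypothesis then bounds the $j$th term by $2^{-j}e^{j/2}$, which is summable.

For $k\le2$, $\|\mathcal L\|^2\le\mathbb E\exp(\Gamma N\lambda^k|\langle u,u'\rangle|^k)=O(1)$, because $\sqrt p\,\langle u,u'\rangle$ is sub-Gaussian. By Cauchy–Schwarz, no test has vanishing error along any subsequence. ∎

### A.4 Proof of Theorem 3

The minimax bound [1, Theorem 1] gives $\Delta\ge c\sqrt{p/n}\ge p^{-d}$. Constants in this proof may depend on the estimator, on $\eta$ and on $\sigma$.

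**Step 1: Symmetrizing the estimator.** Fix $0<\sigma^2<2$. Choose $\pi\in(0,1)$ with $\pi\Gamma(1-\sigma^2/2)^{-1/2}\le1$. For a law $P\le\Gamma Q$, let $P^\circ$ be the law of $\sigma\zeta X$, where $X\sim P$ and $\zeta\sim\mathrm{Bernoulli}(\pi)$ are independent. Then $P^\circ\in\mathcal F_p$. Put $\mu(P)=\mathcal K_d(P^\circ)-\mathcal K_d(Q^\circ)$.

Define a randomized map $T(x_1,\dots,x_n)$ as follows.

1. Draw a Haar orthogonal matrix $O$ and independent $\zeta_i$.
2. Run the estimator on the points $\sigma\zeta_iOx_i$, in random order.
3. Symmetrize the output, rotate it back, and subtract $\mathcal K_d(Q^\circ)$.
4. Replace the result by zero if its Frobenius norm exceeds $p^d$.

The last step cannot increase the error, since $\|\mu(P)\|\le C$ and $\|\cdot\|_F\le p^{d/2}\|\cdot\|$. Thus
$$
\mathbb E_{P^{\otimes n}}\|T-\mu(P)\|\le\Delta\qquad\text{whenever }P\le\Gamma Q.\tag{21}
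$$

**Step 2: The linear part.** In this step all expectations are under $Q$. Put
$$
\mathcal I_x=\mathbb E[T\mid X_1=x]-\mathbb ET=\mathbb E[\zeta_1T\mid X_1=x]-\mathbb E[\zeta_1T].
$$
The two expressions agree because $T$ ignores $X_1$ when $\zeta_1=0$. Exchangeability, binomial concentration and the bound $\|T\|\le p^d$ give
$$
\mathbb E[\zeta_1\|T\|]=\mathbb E\Big[\|T\|\,n^{-1}\sum_i\zeta_i\Big]\le(1+o(1))\pi\Delta.
$$
Write $\hat x=x/|x|$. It follows that
$$
\mathbb E\|\mathcal I_X\|\le C\Delta,\qquad\mathbb E\,\mathcal I_X(\hat X)\le(1+o(1))\,\pi\Delta/c_d.\tag{22}
$$
For odd $d$, the second bound uses that the fixed form $\mathbb E[\zeta_1T]$ has mean zero on the sphere.

Let $\mathsf G_k$ be the Gegenbauer polynomial of $\mathbb S^{p-1}$, normalized by $\mathsf G_k(1)=1$. Its coefficients converge to those of $s^k$ as $p\to\infty$. Let $H_{k,u}(\mathcal T)$ be the value at $u$ of the degree-$k$ spherical harmonic component of $\mathcal T$.

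By the Funk–Hecke formula, the average of $\mathcal T$ over $\{v:\langle v,u\rangle=s\}$ is $\sum_{k\le d}\mathsf G_k(s)H_{k,u}(\mathcal T)$. Equivalence of norms on polynomials of degree $d$ then gives
$$
|H_{k,u}(\mathcal T)|\le C\|\mathcal T\|.\tag{23}
$$
By rotation equivariance, there are functions $\beta_k$ with
$$
\mathcal I_x(v)=\sum_{k=0}^d\beta_k(|x|)\,\mathsf G_k(\langle\hat x,v\rangle).
$$
Put $\bar\beta_k=\mathbb E\beta_k(|X|)$. From (22), (23) and $\mathbb E\mathcal I_X=0$,
$$
\mathbb E|\beta_k(|X|)|\le C\Delta,\qquad\bar\beta_0=0,\qquad\sum_{k=1}^d\bar\beta_k\le(1+o(1))\,\pi\Delta/c_d.\tag{24}
$$

**Step 3: The test.** Split $N$ observations into $n$ groups of size $b=\lceil p^\eta\rceil$. Let $s\in[0,1]$. Independently for each $i$, let $Y_i$ be a uniform member of group $i$ with probability $s$, and a fresh draw from $Q$ otherwise. Let $U(s)$ be the expectation of $T(Y_1,\dots,Y_n)$ given the data.

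Average $T$ over its internal randomness, and let $\sum_ST_S$ be the Hoeffding decomposition of the result under $Q^{\otimes n}$. Then $U(s)=\sum_js^jU_j$. Here $U_j$ is the sum over $|S|=j$ of the average of $T_S$ over the $b^j$ choices of group members. In particular,
$$
U_1=b^{-1}\sum_{i\le N}\mathcal I_{X_i}.
$$
Under the null all these summands are orthogonal, so $\sum_jb^j\,\mathbb E\|U_j\|_F^2\le p^{2d}$.

Fix an integer $D\ge\max(d,10d/\eta)$. Choose constants $w_0,\dots,w_D$ such that $\sum_lw_lF(l/D)=F'(0)$ for all polynomials $F$ of degree at most $D$. Define
$$
\mathcal Z=\sum_{l=0}^Dw_l\,U(l/D)-U_1.
$$
Only the $U_j$ with $j>D$ contribute to $\mathcal Z$. Hence, under the null,
$$
\mathbb E\|\mathcal Z\|_F^2\le Cb^{-D}p^{2d}\le Cp^{-8d}.\tag{25}
$$
The test computes $\mathcal Z$ by Monte Carlo to Frobenius accuracy $p^{-3d}$, and rejects if its Frobenius norm exceeds $p^{-2d}$. Since $T$ is bounded, polynomially many calls achieve this accuracy with probability $1-o(1)$. So this is a $\gamma$-test, and its type I error vanishes.

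**Step 4: What hardness forces.** Fix $k\ge1$ and a $\gamma$-hard problem $\mathrm{NG}(k,\lambda,N)$. Condition on the hidden direction $u$, and write $H=H_{k,u}$.

Under the alternative, the $Y_i$ are i.i.d. with law $P_s=(1-s)Q+sP_u$. The function $s\mapsto H(\mu(P_s))$ is a polynomial of degree at most $d$. Let $\dot\mu$ be its derivative at zero. By (21), (23) and Jensen's inequality,
$$
\mathbb E_{P_u}\Big|\sum_lw_lH(U(l/D))-\dot\mu\Big|\le C\Delta.\tag{26}
$$
The same argument under the null, together with (25), gives $\mathbb E_Q|H(U_1)|\le C\Delta$.

Write $H(U_1)=\sum_i\xi(X_i)$, where $\mathbb E_Q\xi=0$. The law $Q$ is a mixture in which $P_u$ has weight $1/\Gamma$. In a Rademacher sum under $Q$, we may average out the signs of the terms drawn from the other component, and then average out the mixture labels. By Jensen's inequality and symmetrization,
$$
\mathbb E_{P_u}\Big|\sum_i(\xi(X_i)-\mathbb E_{P_u}\xi)\Big|
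\le2\,\mathbb E_{P_u}\Big|\sum_i\varepsilon_i\xi(X_i)\Big|
\le2\Gamma\,\mathbb E_Q\Big|\sum_i\varepsilon_i\xi(X_i)\Big|
\le4\Gamma\,\mathbb E_Q|H(U_1)|.
$$
With (26), this gives $\mathbb E_{P_u}|H(\mathcal Z)-\Xi|\le C\Delta$, where
$$
\Xi=\dot\mu-n\,\mathbb E_{P_u}H(\mathcal I_X).
$$
By equivariance, $\Xi$ does not depend on $u$.

Suppose $|\Xi|/\Delta\to\infty$ along a subsequence. Since $\Delta\ge p^{-d}$ and $|H(\mathcal Z)|\le C\|\mathcal Z\|_F$, the type II error vanishes along that subsequence. This contradic-free route is closed by hardness, so
$$
n\,\mathbb E_{P_u}H(\mathcal I_X)=\dot\mu+O(\Delta).\tag{27}
$$

**Step 5: Evaluating (27).** Put $\kappa=\lambda^{k/2}\mathbb E\,\mathrm{He}_k(W_k)$. We may assume $\kappa\ge cp^{-d}$. This holds in part 2, and part 1 is trivial otherwise. From (20), Gaussian integration by parts and the Hermite expansion,
$$
\|q^{(k)}\|_\infty\le C\kappa,\qquad\mathbb Eq^{(k)}(Z)=\kappa,\qquad\mathbb E(q(Z)-1)^2\le C\kappa^2.
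$$

Let $S$ be one coordinate of a uniform unit vector. Then $\mathbb E_{P_u}H(\mathcal I_X)=\mathbb E_Q[\beta_k(|X|)\,m_k(|X|)]$, where $m_k(r)=\mathbb E[\mathsf G_k(S)q(rS)]$. Rodrigues' formula and $k$ integrations by parts give
$$
m_k(r)=\frac{r^k\,\mathbb E[(1-S^2)^kq^{(k)}(rS)]}{(p-1)(p+1)\cdots(p+2k-3)}.
$$
Uniformly for $|r/\sqrt p-1|\le p^{-1/4}$, the law of $rS$ tends to $N(0,1)$ in total variation. So $m_k(r)=(1+o(1))\kappa p^{-k/2}$ in this range. Other radii have probability at most $e^{-c\sqrt p}$, and they are negligible because $|\beta_km_k|\le Cp^d$. Now (24) and (27) give
$$
\bar\beta_k=\frac{p^{k/2}}{n\kappa}\big(\dot\mu+O(\Delta)\big)+o(\Delta).\tag{28}
$$

If $k=d$, the moments of $P_s^\circ$ of order below $d$ do not depend on $s$. Hence $\mu(P_s)=s\pi\sigma^d\kappa\,u^{\otimes d}$, and $\dot\mu=(1+o(1))\pi\sigma^d\kappa$. Since $|\bar\beta_d|\le C\Delta$, (28) forces $\Delta\ge c\kappa$ or $\Delta\ge cp^{d/2}/n$. This proves part 1.

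For part 2, it suffices to consider those $p$ with $\Delta\le(2p)^{d/2}/n$. For $k=d$, (28) gives $\bar\beta_d=(\pi\sigma^d+o(1))p^{d/2}/n$.

For $k<d$, Cauchy–Schwarz shows that the moment tensors of $P_u$ and $Q$ of order at most $d$ differ by $O(\kappa)$ in spectral norm. Thus $\dot\mu=O(\kappa)$. Since $\kappa\gg p^{k/2}/n$, (28) gives $\bar\beta_k=O(p^{k/2}/n)+o(\Delta)=o(p^{d/2}/n)$.

Substituting into (24) yields $\Delta\ge(c_d\sigma^d-o(1))p^{d/2}/n$. Finally let $\sigma^2\uparrow2$. ∎

### A.5 Proof of Theorem 4

The upper bounds are Theorems 1 and 2. For the lower bounds, note that
$$
p^{d/2}/n\asymp p^{-(d-2)\gamma_*/2},\qquad\theta_\ell\asymp p^{-(d-2)(\gamma+\gamma_*)/4}.
$$
Choose $\delta>0$ small, and then $\eta>0$ much smaller. Put $N=n\lceil p^\eta\rceil$ and $D=p^{\gamma+\eta}$.

Take $\lambda=\min\{1/2,(\theta_\ell p^{-\delta})^{2/d}\}$. By Lemma 1 and Conjecture 1, $\mathrm{NG}(d,\lambda,N)$ is $\gamma$-hard. In case (a), $\lambda=1/2$ and $p^{d/2}/n\to\infty$. In case (c), $\theta_\ell\le C\min\{1,p^{d/2}/n\}$. Part 1 of Theorem 3 proves both cases, since $\delta$ is arbitrarily small.

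For (d), multiply the observations by a small constant, so that $Q$ and all the $P_u$ lie in $\mathcal F_p$. Their cumulant norms are then $0$ and $c\lambda^{d/2}$ respectively. A test at that separation would solve the hard problem.

For (b), take $\lambda_k^{k/2}=p^{k/2+\delta}/n$ for $1\le k\le d$. The hypothesis of Lemma 1 becomes
$$
p^{k/2+2\delta+\eta}D^{(k/2-1)_+}=o(n).
$$
It is most demanding at $k=d$, where it holds because $\gamma<\gamma_*$. Part 2 of Theorem 3 completes the proof. ∎

## B Lemmas

**Lemma 2** ([12, Theorem 1.6]). *There is a universal $C$ such that, for every law in $\mathcal F_p$ and every $j\ge1$, the polynomial $(Cj)^j|u|^{2j}-\mathbb E\langle X,u\rangle^{2j}$ is a sum of squares.*

The cited theorem concerns centered laws. We apply it to $\varepsilon X$.

**Lemma 3** (Talagrand's comparison; [20, Section 8.6]). *Let $X$ be centered with $\|\langle X,v\rangle\|_{\psi_2}\le K|v|$ for all $v$. Let $G$ be standard Gaussian of the same dimension. Then $\mathbb E\,\mathcal N(X)^2\le CK^2\,\mathbb E\,\mathcal N(G)^2$ for every seminorm $\mathcal N$.*

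**Lemma 4** ([19]). *For independent symmetric random matrices $B_i$ of order $M$,*
$$
\mathbb E\operatorname{tr}\exp\Big(\sum_iB_i-\sum_i\log\mathbb Ee^{B_i}\Big)\le M.
$$
*In particular:*

*(a) If the $B_i$ are fixed and $\sum_iB_i^2\preceq wI$, then $\mathbb P(\|\sum_i\varepsilon_iB_i\|>s)\le2Me^{-s^2/(2w)}$.*

*(b) If $0\preceq B_i\preceq bI$, then $\sum_iB_i\preceq2\sum_i\mathbb EB_i+b\log(M/\delta)I$ with probability at least $1-\delta$.*

**Lemma 5** (Decoupling; [20, Section 6.1]). *Let $v_i$ be independent centered random vectors, and let $(v_i')$ be an independent copy. For bilinear maps $b_{ij}$ into a finite-dimensional normed space,*
$$
\mathbb E\Big\|\sum_{i\ne j}b_{ij}(v_i,v_j)\Big\|\le4\,\mathbb E\Big\|\sum_{i,j}b_{ij}(v_i,v_j')\Big\|.
$$
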